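# Inference for Support Vector Regression under Partial Symmetry

Claude

*Autonomous unpublished manuscript*

**Abstract**

We determine how much symmetry of the errors is needed for root-$n$ error bars on one of $d$ regression coefficients when nothing is assumed about densities. Call a support vector regression tube balanced if, given the regressors, an observation is as likely to fall above it as below it. For $n^{1/3+\eta}\le d\le n^{1-\eta}$, it suffices that the tubes be balanced over a vanishing window of widths of order $\sqrt{d\log n/n}$, and no window of smaller order suffices. With $K$ optimally placed balanced tubes, the shortest valid error bars have length $n^{-1/2}+K^{-1}(d/n)^{3/4}$, up to a factor $\log n$. About $(d^3/n)^{1/4}$ tubes are therefore necessary and sufficient. The upper bounds come from a new randomization test, valid in finite samples under arbitrary heteroskedasticity.

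## 1 Introduction

This paper asks how symmetric the errors must be if support vector regression (SVR) is to yield short error bars without help from their density. SVR ignores residuals inside a tube $[-\epsilon,\epsilon]$ and penalizes the others linearly (Vapnik, 1998). Bai, Ho, Pouliot and Shea (2019) obtain error bars by inverting a rankscore test built from its dual program. They fix the number of regressors and assume conditional symmetry. Under homoskedasticity, their statistic needs no density estimate.

The main role of symmetry there is to *balance* the tube, so that an error exceeds $\epsilon$ as often as it falls below $-\epsilon$. Balance at width zero is the median regression model. Balance at every width is conditional symmetry. The set of balanced widths thus measures how much symmetry is being assumed.

Both ends of this scale have been studied. In median regression, Chernozhukov et al. (2009) give exact regions for the whole coefficient vector, whose projections can be conservative. Chang and Kuchibhotla (2024) and Takatsu and Kuchibhotla (2025) give regions that remain valid in growing dimension. The normal approximation of He and Shao (2000) uses smooth densities and requires roughly $d^3/n\to0$.

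Under full symmetry, Csáji and Kis (2019) give exact regions for SVR, and the convex hull of a few subsample estimates is an exact interval for one coefficient (Kuchibhotla et al., 2024). Xie et al. (2025) instead take contaminated errors independent of the regressors, and obtain root-$n$ intervals when $d^2\lesssim n$. Symmetry near the center alone has long been used for identification (Collins, 1976; Lee, 1993). We know of no result that quantifies its value for inference.

**Contribution** We show that a vanishing amount of symmetry gives the same rate as all of it, and we determine that amount. Root-$n$ error bars require a window of balanced widths of order exactly $\sqrt{d\log n/n}$. They require $(d^3/n)^{1/4}$ balanced widths, up to a factor $\log n$. Placement matters: $K$ tubes packed into the window divide the Bahadur (1966) remainder rate $(d/n)^{3/4}$ by $K$, while $K$ well-separated tubes divide it by at most about $\sqrt K$. The lower bounds apply to all procedures, even when the data are in fact Gaussian.

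**Outline** Section 2 describes the model. Section 3 constructs the test and bounds the length of its error bars. Section 4 gives the lower bounds and the resulting thresholds. Section 5 concludes. The longer proofs are in the appendix.

## 2 Setup and Notation

Let $(Y_i,X_i,Z_i)$, $1\le i\le n$, be i.i.d. with distribution $P$, where $Z_i$ is scalar. Write $W_i=(X_i',Z_i)'\in\mathbb R^d$ and $\mathbf W_n=(W_1,\dots,W_n)'$. We seek error bars for $\gamma$ in

$$Y_i=X_i'\beta+Z_i\gamma+U_i=W_i'\theta+U_i .$$

The dimension may grow with $n$, and we put

$$r_n=\sqrt{d/n},\qquad s_n=\sqrt{d\log n/n}.$$

Away from the tube boundary, the SVR rankscore of a residual $u$ is

$$\psi_\epsilon(u)=I\{u>\epsilon\}-I\{u<-\epsilon\};$$

see Lemma 3.1 of Bai et al. (2019). Let $\mathcal E\subset[0,\infty)$ be a set of widths containing $0$.

**Assumption 2.1.** The pair $(P,\theta)$ satisfies $E[\psi_\epsilon(U_i)\mid W_i]=0$ for every $\epsilon\in\mathcal E$.

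A possibly randomized interval $C_n$ is *$\mathcal E$-valid* if $P\{\gamma\in C_n\}\ge1-\alpha$ whenever Assumption 2.1 holds. We fix $\alpha\in(0,1/5]$. Validity allows any regressors, any heteroskedasticity, and errors with atoms or gaps in their support.

The next assumption is used only to bound the length $|C_n|$.

**Assumption 2.2.** For a constant $M\ge1$:

- (a) $\Sigma=E[W_iW_i']$ is invertible, $(\Sigma^{-1})_{dd}\le M$, and $E\exp\{(v'W_i)^2/M^2\}\le2$ whenever $v'\Sigma v=1$.
- (b) Given $W_i$, the error $U_i$ has median zero and an $M$-Lipschitz density $f(\cdot|W_i)$ with $f(0|W_i)\ge1/M$.

Our benchmark is the law $G_\theta$ under which the first regressor equals $1$, while the other regressors and the error are independent standard normal variables. It satisfies both assumptions, with $M=3$. The *optimal length* is

$$\ell_n(\mathcal E)=\inf\Big\{\ell:\ \text{some $\mathcal E$-valid } C_n \text{ has } \inf_\theta G_\theta\{|C_n|\le\ell\}\ge1-\alpha\Big\}.$$

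Constants $c,C>0$ may change from line to line. They depend only on $\alpha$, $M$ and, in the lower bounds, $\eta$.

## 3 Inference

We test each candidate value $b$ of $\theta$ and project the accepted values onto the last coordinate. For a window $w>0$ and an integer $K\ge2$, the test uses the widths

$$\mathcal E_{w,K}=\{kw/K:0\le k\le K\}.$$

We also allow $K=\infty$, with $\mathcal E_{w,\infty}=[0,w]$. Combine the rankscores into

$$q(u)=\frac wK\Big(\tfrac12\psi_0(u)+\sum_{0<k<K}\psi_{kw/K}(u)+\tfrac12\psi_w(u)\Big).$$

Inside $[-w,w]$, the function $q$ rounds a nonzero residual to the midpoint of its grid cell. Outside, it clips the residual to $\pm w$. For $K=\infty$ we let $q$ clip only. Next, combine the SVR losses into

$$\rho(u)=\int_0^{w/2}\max\{0,|u|-\epsilon\}\,d\epsilon ,$$

which is the Huber loss with threshold $w/2$.

Suppose $\mathbf W_n$ has rank $d$; otherwise we report $C_n=\mathbb R$. For $a\in[-1,1]^n$, let $\hat\Delta(b,a)$ solve

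$$\min_{\Delta}\ \sum_{1\le i\le n}|a_i|\,\rho\big(\operatorname{sign}(a_i)\,|q(Y_i-W_i'b)|-W_i'\Delta\big)\quad\text{subject to }\max_i|W_i'\Delta|\le w/4. \tag{1}$$

We set $\operatorname{sign}(0)=1$ and choose the minimizer with the smallest $\|\mathbf W_n\Delta\|$. Then $\hat\Delta(b,-a)=-\hat\Delta(b,a)$. With $\hat\Delta_d$ the last coordinate and $\mathbf P_n$ the projection onto the columns of $\mathbf W_n$, define

$$T_1(b,a)=|\hat\Delta_d(b,a)|,\qquad T_2(b,a)=\max_i|W_i'\hat\Delta(b,a)|,\qquad T_3(b,a)=\|\mathbf P_na\|.$$

Let $c_j(b)$ be the $(1-\alpha/3)$-quantile of $T_j(b,a)$ when the data are held fixed and $a$ is uniform on $[-1,1]^n$.

Finally, draw weights $\omega_1,\dots,\omega_n$ i.i.d. uniform on $[0,1]$, independently of the data, and set

$$\hat a_i(b)=\omega_i\operatorname{sign}(Y_i-W_i'b).$$

We *accept* $b$ if $T_j(b,\hat a(b))\le c_j(b)$ for $j=1,2,3$. The error bars are

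$$C_n=\text{convex hull of }\{b_d: b\text{ is accepted}\}. \tag{2}$$

**Lemma 3.1.** *For all $n$, $d$, $w$ and $K$, the interval (2) is $\mathcal E_{w,K}$-valid.*

PROOF OF LEMMA 3.1. Balance gives each grid cell the same conditional probability as its mirror image, and likewise for the two tails. Hence $q(U_i)$ is symmetric given $W_i$, and the same holds when $K=\infty$. Where $U_i=0$, replace the sign of $\hat a_i(\theta)$ by an independent random sign. This leaves (1), and so $T_1$ and $T_2$, unchanged. We use the same random tie-breaking in $T_3$, with one sign drawn per observation. Given all the $W_i$ and $|q(U_i)|$, the vector $\hat a(\theta)$ is then uniform on the cube. Each comparison therefore rejects $\theta$ with probability at most $\alpha/3$. ■

The difficulty with projection is that a statistic can fluctuate widely as $b$ ranges over $d$ dimensions. The refit in (1) removes most of this fluctuation. If $q$ were the identity and the constraint were slack, $b+\hat\Delta(b,\hat a(b))$ would be the weighted Huber estimate, whatever the value of $b$.

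Clipping does not disturb this identity as long as the fitted values move by less than $w/4$, which is what $T_2$ checks. They move by about $s_n$, and this determines the window. Only the rounding error remains, and it is proportional to $1/K$.

**Remark 3.1.** The statistic $T_3$ discards distant candidates, in the manner of Berger and Boos (1994). Random weights are a familiar resampling device (Jin et al., 2001). Their purpose here is to turn random signs into a uniform point of the cube, where Lipschitz functions concentrate at a dimension-free rate. ■

Our first main result bounds the length.

**Theorem 3.1.** *There are constants $C_0$ and $C$ with the following property. Suppose $P$ satisfies Assumption 2.2, $\log n\le d\le n/\log^2n$, $C_0s_n\le w\le1$ and $2\le K\le\infty$. Then*

$$|C_n|\le C\Big(\frac1{\sqrt n}+\frac{s_n\sqrt w}{K}+\frac{w^2}{K^2}\Big)$$

*with probability tending to one, uniformly in $P$, $d$, $w$ and $K$.*

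## 4 Optimality

In this section we compare (2) with all valid procedures. For finite $\mathcal E$, define $N(\mathcal E)$ by

$$N(\mathcal E)^2=\#\{(\epsilon,\epsilon')\in\mathcal E^2:|\epsilon-\epsilon'|\le r_n\}.$$

It equals $|\mathcal E|^{1/2}$ for well-separated widths and never exceeds $|\mathcal E|$.

**Theorem 4.1.** *Fix $\eta>0$. For all large $n$ and $2\le d\le n^{1-\eta}$, every $\mathcal E$ satisfies $\ell_n(\mathcal E)\ge cn^{-1/2}$. Moreover:*

*(a) If $\mathcal E$ is finite, then*

$$\ell_n(\mathcal E)\ge\frac{c\,(d/n)^{3/4}}{N(\mathcal E)\,(\log n)^{1/4}}.$$

*(b) For each $\kappa>0$ there is $c_\kappa>0$ such that, for large $n$, $\ell_n(\mathcal E)\ge n^{-\kappa}(d/n)^{3/4}$ whenever $\mathcal E\setminus\{0\}$ lies in an interval of length $c_\kappa s_n$.*

Together, the two theorems say how many tubes must be balanced and over how wide a window.

**Corollary 4.1.** *Let $\log n\le d\le n^{1-\eta}$ and $K\ge2$. For large $n$,*

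$$c\Big(\frac1{\sqrt n}+\frac{(d/n)^{3/4}}{K(\log n)^{1/4}}\Big)\le\inf_{|\mathcal E|\le K+1}\ell_n(\mathcal E)\le C\Big(\frac1{\sqrt n}+\frac{(d/n)^{3/4}(\log n)^{3/4}}{K}\Big).$$

*Root-$n$ length thus requires $K\gtrsim(d^3/(n\log n))^{1/4}$, and is attained once $K\gtrsim(d^3\log^3n/n)^{1/4}$.*

**Corollary 4.2.** *Let $n^{1/3+\eta}\le d\le n^{1-\eta}$. For large $n$,*

$$\ell_n([0,w])\le Cn^{-1/2}\ \text{ if } w\ge C_0s_n,\qquad \ell_n([0,w])\ge n^{-1/2+\eta/2}\ \text{ if } w\le cs_n .$$

**Remark 4.1.** Spreading the tubes out is costly. We have $N(\mathcal E_{w,K})^2\le(K+1)(1+2Kr_n/w)$. So if $C_0s_n\le w\le1$ and $w/K\le r_n$, the optimal length is $n^{-1/2}+K^{-1}\sqrt{wd/n}$, up to logarithms. When $d=\sqrt n$, for example, about $n^{1/8}$ well-placed tubes give root-$n$ length, whereas an even grid on $[0,1]$ needs about $n^{1/4}$. ■

**Remark 4.2.** The unfavorable laws behind Theorem 4.1 have the benchmark regressors and bounded error densities. They even give each tail outside a balanced tube its standard normal probability, whatever the regressors. Their densities are not uniformly Lipschitz, however. The theorem does not restrict procedures whose coverage relies on a known degree of smoothness. ■

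## 5 Conclusion

Conditional symmetry is much more than root-$n$ inference needs. It can be confined to a window of order $\sqrt{d\log n/n}$, and to about $(d^3/n)^{1/4}$ tubes in that window, while coverage remains valid in finite samples. Neither quantity can be reduced substantially. Two questions remain open. Our bounds on the number of tubes differ by a factor $\log n$. Also, although (1) is a convex program, the projection in (2) is not, and we give no efficient algorithm for it.

## Appendix A Proofs

In Section A.1 and Lemmas A.1–A.3 we assume the conditions of Theorem 3.1. The constants in these lemmas do not depend on $C_0\ge1$. The procedure is equivariant under linear changes of the regressors, so we take $\Sigma=I$. The "last coordinate" then becomes a linear functional of norm at most $\sqrt M$. For $|t|\le w/4$, define the rounding error

$$e(u,t)=\rho'(q(u)-t)-\rho'(u-t).$$

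For the lower bounds, put $h=r_n/(20\sqrt{\log n})$ and let $\hat g$ denote the Fourier transform of $g$. For $N\ge1$, call a real Lipschitz function $g\in L^2(\mathbb R)$ *$N$-admissible* if

$$g=1\text{ on }\mathcal E\cup-\mathcal E,\qquad \hat g=0\text{ on }[-1/h,1/h],\qquad\|g'\|_\infty\le N/h,\qquad\|g'\|_2^2\le N^2/h.$$

We write $\Phi$ and $\varphi$ for the standard normal distribution function and density.

### A.1 Proof of Theorem 3.1

Work on the events of Lemmas A.2 and A.3, and choose $C_0$ so large that the bound on $c_2(b)$ in Lemma A.3 is below $w/4$.

Let $b$ be accepted and put $\Delta=\hat\Delta(b,\hat a(b))$. Then $\|b-\theta\|\le R_0$, and the constraint in (1) is slack. Hence

$$\sum_i\omega_iW_i\,\rho'\big(q(Y_i-W_i'b)-W_i'\Delta\big)=0 .$$

Also $\|\Delta\|\le\sqrt2\max_i|W_i'\Delta|\le Cs_n\le R_0$ for large $n$.

The function $J(y)=\sum_i\omega_i\rho(Y_i-W_i'y)$ does not depend on $b$. By the last display,

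$$\nabla J(b+\Delta)=\sum_i\omega_iW_i\,e(Y_i-W_i'b,W_i'\Delta),$$

which is bounded in Lemma A.2(d). By Lemma A.2(b), $J$ is $cnw$-strongly convex on $\{\|y-\theta\|\le2R_0\}$. Any two accepted points $b,\tilde b$ therefore satisfy

$$\|(b+\Delta)-(\tilde b+\tilde\Delta)\|\le C\big(n^{-1}+s_n\sqrt w/K+w^2/K^2\big).$$

By Lemma A.3, the last coordinates of $\Delta$ and $\tilde\Delta$ are at most $Cn^{-1/2}$ in absolute value. The bound on $|C_n|$ follows. ■

### A.2 Proof of Theorem 4.1

Take two benchmark laws that differ only in $\gamma$, by $cn^{-1/2}$. For small $c$, their $n$-fold products are within $1/5$ in total variation. Under either law, a valid interval contains both values with probability at least $1-2\alpha-1/5>\alpha$. This proves the first claim.

That claim implies (a) and (b) when $d<n^{1/4}$, since then $(d/n)^{3/4}\le n^{-9/16}$. For $d\ge n^{1/4}$, part (a) follows from Lemmas A.5 and A.6. For (b), apply Lemma A.7 with $w=c_\kappa s_n$. Since $w/h=20c_\kappa\log n$, it gives $N\le n^{\kappa/2}$ for small $c_\kappa$. Lemma A.5 completes the proof. ■

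### A.3 Proof of Corollaries 4.1 and 4.2

The upper bounds are Lemma 3.1 and Theorem 3.1 with window $C_0s_n$. The lower bounds are Theorem 4.1, with $N(\mathcal E)\le K+1$ and with $\kappa=\eta/4$, respectively. ■

### A.4 Auxiliary Lemmas

**Lemma A.1.** *Let $\zeta:\mathbb R^2\to[-1,1]$ have total variation at most $n^2$ in its first argument and be $n^2$-Lipschitz in its second. Put $\bar w=w$ if $\zeta(u,t)=0$ for $|u|>w$, and $\bar w=1$ otherwise. Let $\Xi_i$ be $\omega_iW_i$, $W_iW_i'$ or $\omega_iW_iW_i'$. With probability tending to one,*

$$\sum_i\Xi_i\,\zeta(Y_i-W_i'b,W_i'\Delta)$$

*is within $Cns_n\sqrt{\bar w}$ of its expectation, in Euclidean or operator norm, for all $\|b-\theta\|\le1$ and $\|\Delta\|\le1$.*

PROOF OF LEMMA A.1. The sphere has a $1/4$-net of at most $9^d$ points. It therefore suffices to treat the scalar multipliers $\xi_i=v'\Xi_i$ or $\xi_i=v'\Xi_iv$, for a fixed unit $v$, with failure probability $n^{-d}$.

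These multipliers are sub-exponential, and $f\le\sqrt M$. Hence $E|\xi_i\zeta|^j\le j!\,C^j\bar w$ for $j\ge2$. Take an $n^{-5}$-net of each of the two balls, with at most $n^{12d}$ pairs in all. Bernstein's inequality with exponent $20d\log n$ bounds the deviations at all these pairs by

$$C\big(\sqrt{n\bar wd\log n}+d\log n\big)\le Cns_n\sqrt{\bar w}.$$

Let $D_i\le2$ be the largest change of $\zeta(Y_i-W_i'b,W_i'\Delta)$ when $b$ and $\Delta$ move by $n^{-5}$ from a given pair. The variation and Lipschitz bounds, with $f\le\sqrt M$, give $E[D_i\mid\omega_i,W_i]\le Cn^{-3}\|W_i\|$. Hence $E|\xi_iD_i|^j\le j!\,C^jn^{-2}$ for $j\ge1$. By Bernstein's inequality again, $\sum_i|\xi_i|D_i$ and its mean are at most $Cd\log n$ at every pair. ■

**Lemma A.2.** *There is a constant $R_0\in(0,1/2]$ such that, with probability tending to one:*

*(a) The eigenvalues of $\mathbf W_n'\mathbf W_n/n$ lie in $[1/2,2]$, and $\max_i\|W_i\|\le C\sqrt d$.*

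*(b) For all $\|b-\theta\|\le2R_0$,*

$$\Gamma(b,\omega):=\sum_i\omega_iW_iW_i'\,I\{|Y_i-W_i'b|\le w/8\}\succeq cnwI.$$

*(c) Every accepted $b$ satisfies $\|b-\theta\|\le R_0$.*

*(d) For all $\|b-\theta\|\le1$ and $\|\Delta\|\le1$ with $\max_i|W_i'\Delta|\le w/4$,*

$$\Big\|\sum_i\omega_iW_i\,e(Y_i-W_i'b,W_i'\Delta)\Big\|\le Cnw\Big(\frac1n+\frac{s_n\sqrt w}K+\frac{w^2}{K^2}\Big).$$

PROOF OF LEMMA A.2. With $u_0=1/(2M^2)$, we have $f\ge1/(2M)$ on $[-u_0,u_0]$. By the Cauchy–Schwarz and Chebyshev inequalities, we can choose $R_0$ so that

$$E\big[(v'W_i)^2I\{|W_i'y|\le u_0\}\big]\ge\tfrac12\qquad\text{for }\|v\|=1,\ \|y\|\le2R_0. \tag{3}$$

(a) The first claim is Lemma A.1 with $\zeta\equiv1$. The second follows from sub-Gaussian tails, a net of the sphere, and $d\ge\log n$.

(b) If $|W_i'(b-\theta)|\le u_0$, the indicator has conditional mean at least $cw$. By (3), $E\Gamma\succeq cnwI$. Lemma A.1 bounds the deviation by $Cns_n\sqrt w$, which is $o(nw)$ because $w\ge s_n$ and $s_n\to0$.

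(c) Markov's inequality gives $c_3(b)\le\sqrt{d/\alpha}$. An accepted $b$ therefore has $\|\mathbf W_n'\hat a(b)\|\le C\sqrt{nd}=o(n)$. For a unit vector $v$, the function $\lambda\mapsto-v'\mathbf W_n'\hat a(\theta+\lambda v)$ is nondecreasing. By (3), its mean at $\lambda=R_0$ is

$$nE\Big[W_i'v\int_0^{R_0W_i'v}f(u|W_i)\,du\Big]\ge\frac{nR_0}{4M}.$$

By Lemma A.1, the deviation from this mean is $o(n)$ uniformly in $v$. So no point with $\lambda\ge R_0$ is accepted.

(d) For $|u|>w$, both terms of $e(u,t)$ equal $\operatorname{sign}(u)w/2$, so $e=0$. Elsewhere $|e|\le w/(2K)$. If $K>n$, this bound and (a) suffice.

For $K\le n$, apply Lemma A.1 to $\zeta=(2K/w)e$, extended by clipping $t$ to $[-w/4,w/4]$. The deviation from the mean is at most $C(w/K)ns_n\sqrt w$.

To bound the mean, we first show that $\int e(u,t)\,du=0$. The integrals of $\rho'(q(u)-t)$ and of $\rho'(u-t)$ over $[-w,w]$ both vanish at $t=0$. Both have derivative $-w$ for almost every $t$. For the first integral, this is because $(t-w/2,t+w/2)$ contains exactly $K$ cell midpoints.

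Moreover, $e(\cdot,t)$ integrates to zero over every cell on which $\rho'(\cdot-t)$ is affine, which excludes at most two cells. Its primitive is therefore supported in $[-w,w]$ and bounded by $\frac32(w/K)^2$. Integrating by parts against any translate of $f(\cdot|W_i)$ bounds the conditional mean of $e$ by $3Mw^3/K^2$. The mean of the sum thus has norm at most $3Mnw^3/K^2$. ■

**Lemma A.3.** *With probability tending to one, $c_1(b)\le Cn^{-1/2}$ and $c_2(b)\le Cs_n$ for all $\|b-\theta\|\le R_0$.*

PROOF OF LEMMA A.3. Let $Q$ be the uniform law on $[-1,1]^n$. Let $\mathcal G$ be the set of $a$ for which Lemma A.2(b) holds with $|a_i|$ in place of $\omega_i$. Under $Q$, the vector $(|a_i|)$ has the law of $\omega$. By Markov's inequality, $Q(\mathcal G)\ge1-\alpha/6$ with probability tending to one. Fix data for which this and Lemma A.2(a) hold, and fix $b$.

Let $J_a$ be the objective in (1). Since $K\ge2$, $|u|\le w/8$ implies $|q(u)|\le w/4$. The observations counted in $\Gamma$ thus stay in the quadratic part of $\rho$ throughout the feasible set. So $J_a$ is $cnw$-strongly convex there for $a\in\mathcal G$.

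The coefficient of $W_i$ in $\nabla J_a(\Delta)$ is linear in $a_i$ on each side of zero, vanishes at zero, and has slope at most $w/2$ in absolute value. Hence

$$\|\nabla J_a(\Delta)-\nabla J_{\tilde a}(\Delta)\|\le C\sqrt n\,w\|a-\tilde a\|.$$

Take $a\in\mathcal G$ and any $\tilde a$, with minimizers $\Delta$ and $\tilde\Delta$. Strong convexity and the two optimality conditions give

$$cnw\|\tilde\Delta-\Delta\|^2\le\big(\nabla J_a(\tilde\Delta)-\nabla J_{\tilde a}(\tilde\Delta)\big)'(\tilde\Delta-\Delta).$$

Therefore $\|\tilde\Delta-\Delta\|\le Cn^{-1/2}\|a-\tilde a\|$.

For any vector $v$, oddness shows that $A=\{a:v'\hat\Delta(b,a)\le0\}$ has $Q(A)\ge1/2$. Every such set satisfies $Q\{\operatorname{dist}(a,A)\ge x\}\le e^{-\pi x^2/4}$ (Ledoux, 2001, Proposition 2.8, rescaled). It follows that

$$Q\big\{|v'\hat\Delta(b,a)|>Cx\|v\|n^{-1/2}\big\}\le Q(\mathcal G^c)+2e^{-x^2}.$$

For $c_1$, take $x$ constant. For $c_2$, take $v=W_i$ and $x^2=\log(12n/\alpha)$, with a union bound over $i$ inside $\mathcal G$. ■

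The remaining lemmas prove the lower bound by the second moment method (Ingster and Suslina, 2003). We hide an oscillation of the error density along an unknown direction, an idea also found in Bruna et al. (2021). The first lemma replaces a dependent Gaussian pair by a mixture of product laws.

**Lemma A.4.** *Let $\Pi$ project onto a uniformly random $p$-dimensional subspace of $\mathbb R^n$, where $2\le p<n$. Let $V,V^\dagger$ be independent $N(0,I_n)$ vectors, independent of $\Pi$, and put $\tilde V=(I-\Pi)V+\Pi V^\dagger$. Let*

$$\Lambda_1\sim\mathrm{Beta}\big(\tfrac p2,\tfrac{n-p}2\big),\qquad\Lambda_2\sim\mathrm{Beta}\big(\tfrac{p-1}2,\tfrac{n-p}2\big)$$

*be independent. Given these, let $D\sim N(0,2\Lambda_1)$ and $S\sim N(0,1-\Lambda_2/2)$ be independent. For every measurable $k\ge0$,*

$$E\prod_ik(V_i,\tilde V_i)\le\sqrt2\,E\Big[E\big[k(S+D/2,S-D/2)\mid\Lambda_1,\Lambda_2\big]^n\Big].$$

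PROOF OF LEMMA A.4. Put $\mathbf D=V-\tilde V$ and $\mathbf S=(V+\tilde V)/2$. Their joint law is rotation invariant. It is thus determined by the law of three quantities: $\|\mathbf D\|^2$, the component of $\mathbf S$ along $\mathbf D$, and the squared norm of the rest of $\mathbf S$. Given $\Pi$, the two vectors are independent with covariances $2\Pi$ and $I-\Pi/2$. The three quantities are therefore independent, with laws

$$2\chi_p^2,\qquad N(0,\tfrac12),\qquad\chi^2_{n-p}+\tfrac12\chi^2_{p-1}.$$

Now form two vectors from $n$ conditionally independent copies of $(D,S)$. Their law is also rotation invariant. By the beta–gamma identity, the first and third quantities have the same joint law as above. Given those and $\Lambda_1,\Lambda_2$, the second is $N(0,\sigma^2)$ with $\sigma^2\in[1/2,1]$. The $N(0,\frac12)$ density is at most $\sqrt2$ times this density. So the first law is at most $\sqrt2$ times the second. ■

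**Lemma A.5.** *Let $n^{1/4}\le d\le n^{1-\eta}$ with $n$ large. If an $N$-admissible $g$ exists, then $\ell_n(\mathcal E)\ge cr_n\sqrt h/N$.*

PROOF OF LEMMA A.5. Put $\delta=c_*r_n\sqrt h/N$ for a small constant $c_*$. Plancherel's theorem gives $\|g\|_2\le h\|g'\|_2$, so $\|g\|_\infty^2\le2\|g\|_2\|g'\|_2\le2N^2$.

*Step 1: balanced laws.* Let $\chi$ be a smooth cutoff that equals $1$ for $|u|\le\log n$ and $0$ for $|u|\ge1+\log n$, with each derivative bounded uniformly in $n$. Put $t=\delta z$ and $A(u)=\Phi(u-t)-\Phi(u)$. For $|z|\le\log n$, define

$$F^*(u|z)=\Phi(u)+A(u)\chi(u)g(u-t),\qquad F(u|z)=F^*(u|z)+A(u)(1-\chi(u)).$$

For $|z|>\log n$, set $F^*(u|z)=\Phi(u)$ and $F(u|z)=\Phi(u-t)$.

Write the derivative of $F^*$ as $\varphi(u)(1+m(u,z))$. For $|z|\le\log n$,

$$m(u,z)=B(u)g'(u-t)+\big(B'(u)-uB(u)\big)g(u-t),\qquad B(u)=-\chi(u)\int_0^te^{uy-y^2/2}dy.$$

Since $|t|(1+\log n)\le1$, we have $|B^{(j)}|\le C_j|t|$ for each $j\ge0$. It follows that

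$$|m|\le C|t|N/h\le Cr_nh^{-1/2}\log n\to0.$$

Thus $F^*$ is a distribution function. So is $F$, whose derivative is $(1+o(1))\varphi(u)$ on the support of $\chi$ and $\varphi(u-t)$ elsewhere.

Let the regressors have the benchmark law, and let $X_i^\circ$ collect the $p=d-2$ nonconstant controls. Consider

$$Y_i=X_i^{\circ\prime}\beta^\circ+V_i .$$

If $V_i$ is standard normal and independent of $W_i$, this is a benchmark law with $\gamma=0$. If instead $V_i\sim F(\cdot|Z_i)$ given $W_i$, then Assumption 2.1 holds with $\gamma=\delta$. Indeed, $F(\delta z\pm\epsilon|z)=\Phi(\pm\epsilon)$ for all $\epsilon\in\mathcal E$. By Gaussian tail bounds, replacing $F$ by $F^*$ changes the law of the sample by $o(1)$ in total variation, uniformly in $\beta^\circ$. We make this replacement.

*Step 2: removing the nuisance parameter.* Draw $\beta^\circ\sim N(0,\lambda I)$. Let $\Pi$ project onto the columns of the matrix $\mathbf X^\circ$ of controls. The data are equivalent to

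$$\big(\mathbf W_n,\ (I-\Pi)V,\ \beta^\circ+(\mathbf X^{\circ\prime}\mathbf X^\circ)^{-1}\mathbf X^{\circ\prime}V\big).$$

Let $\lambda\to\infty$ with $n$ fixed. By dominated convergence, replacing the last entry by $\beta^\circ$ has vanishing cost in total variation under either hypothesis. After this replacement the likelihood ratio is

$$L=E\Big[\prod_i(1+m(V_i,Z_i))\,\Big|\,\mathbf W_n,(I-\Pi)V\Big],$$

with expectations taken under the benchmark. Express $L^2$ through a conditionally independent copy of $V$, and integrate out the $Z_i$. Lemma A.4 gives $EL^2\le\sqrt2\,E(1+\mu)^n$, where

$$1+\mu=E\big[(1+m(S+D/2,Z))(1+m(S-D/2,Z))\mid\Lambda_1,\Lambda_2\big]$$

and $Z$ is an independent standard normal variable.

*Step 3: bounding $\mu$.* Let $\varpi(u)$ be $e^{-u^2/8}$ or a centered normal density with variance in $[1/2,3/2]$. The $j$th derivatives of $\varpi B$ and of $\varpi(B'-uB)$ have $L^2$ and $L^\infty$ norms at most $C_j|t|$. The transforms of these two functions therefore have $L^2$ norm at most $C_j|t|h^j$ outside $[-1/(2h),1/(2h)]$.

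Recall that $\hat g$ vanishes on $[-1/h,1/h]$, that $|t|\|g'\|_2\le1$, and that $h\le n^{-\eta/2}$. The convolution theorem and the Cauchy–Schwarz inequality, with $j$ large, give

$$\sup_{|x|\le1/(2h)}|\widehat{\varpi m}(x)|\le n^{-3},\qquad\|\varpi m\|_2^2\le Cc_*^2z^2r_n^2. \tag{4}$$

The variables $S\pm D/2$ have conditional variance in $[1/2,3/2]$. So (4) at $x=0$ bounds each term of $\mu$ that is linear in $m$ by $n^{-3}$.

For the quadratic term, let $\sigma^2$ and $\tau^2$ be the conditional variances of $S$ and $D$. Factor $e^{-(u^2+\tilde u^2)/8}$ out of the density of $(S+D/2,S-D/2)$ at $(u,\tilde u)$. What remains is a constant, at most $2$, times a density of the same form with

$$\sigma_1^{-2}=\sigma^{-2}-\tfrac12,\qquad\tau_1^{-2}=\tau^{-2}-\tfrac18.$$

Since $\sigma_1^2\ge1/2$ and $\tau_1^2\ge2\Lambda_1$, its characteristic function satisfies

$$e^{-\sigma_1^2(x+y)^2/2-\tau_1^2(x-y)^2/8}\le e^{-(x+y)^2/8}\,e^{-\Lambda_1(x^2+y^2)/4}.$$

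Take $\varpi(u)=e^{-u^2/8}$. By Parseval's identity and Young's inequality, the quadratic term at $Z=z$ is at most $C\int|\widehat{\varpi m}(x)|^2e^{-\Lambda_1x^2/2}dx$. For small $c_*$, (4) now yields

$$n\mu\le\tfrac d2\,e^{-\Lambda_1/(8h^2)}+Cn^{-2}.$$

*Step 4: conclusion.* For $x<1$, we have $P\{\Lambda_1\le xp/n\}\le(xe^{1-x})^{p/2}$ (Dasgupta and Gupta, 2003, Lemma 2.2). Thus $\Lambda_1\le e^{-3}p/n$ with probability at most $e^{-p}$. Otherwise $\Lambda_1/(8h^2)\ge2\log n$ for large $n$. Consequently

$$EL^2\le\sqrt2\,(1+o(1))(1+e^{d/2-p})=\sqrt2+o(1).$$

A valid interval contains $\delta$ with probability at least $1-\alpha-o(1)$ under the perturbed mixture. By the Cauchy–Schwarz inequality, it does so with probability at least $(1-\alpha)^2/\sqrt2-o(1)$ under the benchmark mixture. There it also contains $0$ with probability at least $1-\alpha$.

Since $\alpha\le1/5$, we have $(1-\alpha)^2/\sqrt2-\alpha>1/4$. Hence $G_\theta\{|C_n|\ge\delta\}>\alpha$ for some $\theta$. ■

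**Lemma A.6.** *If $\mathcal E$ is finite, a $CN(\mathcal E)$-admissible function exists.*

PROOF OF LEMMA A.6. We adapt the Neumann series of irregular sampling theory (Feichtinger and Gröchenig, 1992). Let $\mathcal S=\mathcal E\cup-\mathcal E$, and let $h_0=c_0h$ for a small constant $c_0\le1$. Let $m_j$ be the number of points of $\mathcal S$ in $I_j=[jh_0,(j+1)h_0)$. Then

$$|\mathcal S|\le\sum_jm_j^2\le2N(\mathcal E)^2.$$

Let $\nu_j$ be the probability density on $I_j$ proportional to $\operatorname{dist}(u,\mathcal S\cup h_0\mathbb Z)$. This distance has integral at least $h_0^2/(4(m_j+1))$ over $I_j$, so $|\nu_j'|\le4(m_j+1)/h_0^2$.

Fix a real Schwartz function $k$ with $\hat k=1$ on $[-1,1]$, and write $k_h(u)=k(u/h)/h$. Define

$$\mathcal Av=\sum_j\nu_j\int_{I_j}v,\qquad\mathcal Lv=k_h*v.$$

The function $(I-\mathcal A)v$ integrates to zero on each $I_j$. Therefore

$$|\mathcal L(I-\mathcal A)v|\le2c_0\,\bar k_h*|v|,\qquad\bar k(u)=\sup_{|y|\le1}|k'(u+y)|.$$

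For small $c_0$, the operator $\mathcal L(I-\mathcal A)$ thus has norm at most $1/2$ on both $L^1$ and $L^\infty$.

Put $v_0(u)=\max\{0,1-\operatorname{dist}(u,\mathcal S)/h\}$. The equation $v=v_0+\mathcal L(I-\mathcal A)v$ has a solution with $\|v\|_\infty\le2$ and $\|v\|_1\le2|\mathcal S|h$. Set

$$g=v_0-\mathcal Av=(I-\mathcal L)(I-\mathcal A)v.$$

The first expression is Lipschitz and equals $1$ on $\mathcal S$. The second shows that $\hat g=0$ on $[-1/h,1/h]$.

Finally, let $\bar v_j=h_0^{-1}\int_{I_j}|v|$, so that $\bar v_j\le2$ and $\sum_j\bar v_j\le C|\mathcal S|$. On $I_j$ we have $|(\mathcal Av)'|\le4(m_j+1)\bar v_j/h_0$. Hence

$$\|g'\|_\infty\le\frac Ch\max_jm_j,\qquad\|g'\|_2^2\le\frac Ch\Big(|\mathcal S|+\sum_jm_j^2\Big),$$

as required. ■

**Lemma A.7.** *If $\mathcal E\setminus\{0\}$ lies in an interval of length $w\ge h$, an $e^{Cw/h}$-admissible function exists.*

PROOF OF LEMMA A.7. We use the Logvinenko–Sereda inequality in the form of Kovrijkine (2001, Theorem 1). If a set $\Omega$ fills at least half of every interval of length $l$, and $\hat v$ is supported in an interval of length $l'$, then

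$$\|v\|_2\le e^{C(ll'+1)}\|v\|_{L^2(\Omega)}.$$

Let $\mathcal S$ be the $w$-neighborhood of $\mathcal E\cup-\mathcal E$. It has measure at most $8w$, so $\Omega=\mathcal S^c$ qualifies with $l=16w$. On functions with $\hat v$ supported in $[-1/h,1/h]$, the functional $v|_\Omega\mapsto\int_{\mathcal S}v$ is thus well defined, with norm at most $\sqrt{8w}\,e^{Cw/h}$.

By the Hahn–Banach and Riesz theorems, this functional is represented by a real $v_*\in L^2(\Omega)$ obeying the same bound. Then $g_0=I_{\mathcal S}-v_*$ equals $1$ on $\mathcal S$, and $\hat g_0=0$ on $[-1/h,1/h]$.

Let $g$ be the convolution of $g_0$ with a fixed smooth probability density rescaled to $[-h,h]$. Then $g=1$ on $\mathcal E\cup-\mathcal E$, and the spectral gap is preserved. Moreover,

$$\|g'\|_2\le C\|g_0\|_2h^{-1},\qquad\|g'\|_\infty\le C\|g_0\|_2h^{-3/2}.$$

Since $C\|g_0\|_2h^{-1/2}\le e^{Cw/h}$ after enlarging $C$, the result follows. ■
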